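# Backtesting Inventory Policies with One Taylor Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the main learnability theorem of *Deep Inventory Management* (Madeka et al., 2022): given an accurate forecast of the missing data, censored history suffices to backtest every policy in a finite class. We expand a single function, the log-probability of a misleading backtest under an exponential tilt. Forecast accuracy bounds its slope, independence of the products bounds its curvature, and the theorem follows because the function is never positive. The constants are unchanged and no concentration inequality is invoked. The same proof covers censoring that is dependent across products.

**Keywords:** reinforcement learning, inventory control, censored data

## 1. Introduction

A retailer would like to know the value of a buying policy before deploying it. When demand, prices, costs and lead times are unaffected by orders, that value can be estimated by replaying the policy on each product's history.

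The difficulty is that history has gaps. Demand goes unrecorded during a stockout, for example, so the replay must fill in missing values from a forecast. Madeka et al. [12, Theorem 3] prove that the resulting error is at most the usual sampling error of supervised learning plus the average error of the forecast.

Their proof introduces an ideal estimator for each product and splits the error in two. One part is handled by a Simulation Lemma. The other is handled by applying Hoeffding's inequality to the ideal estimators, which must therefore be independent. That inequality carries most of the work, and its standard proof needs an exponential Markov inequality and a separate lemma on moment generating functions. We instead work directly with the event that the backtest is wrong.

**Our contributions.**

1. We prove the theorem from first principles with one Taylor expansion. The bound is uniform over policies, the products need not be identically distributed, and the forecast may be fitted on the backtesting data.
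2. We show that the same proof allows arbitrary dependence in the censoring, provided that forecast accuracy is measured conditionally on the whole record.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4.2 contains the theorem and its proof, and Section 4.3 treats dependent censoring.

## 2. Related Work

The model and Theorem 1 are due to Madeka et al. [12]. Sinclair et al. [16] obtain a related bound for fully observed exogenous inputs. Andaz et al. [2] apply the theorem to general arrival dynamics, and Eisenach et al. [5] study backtesting under capacity constraints. Xie et al. [17] give sharper generalization bounds for structured inventory policies, while Qin et al. [15] study the limits of learning from censored sales. We know of no earlier proof of Theorem 1 other than the original.

The tools we use are classical. Exponential tilting goes back to Esscher and Cramér [4]. Bounding a tilted variance by $1/4$ is the key step in a textbook proof of Hoeffding's lemma [8], see [3, Lemma 2.2]. Controlling the slope of a function of constant sign by its value and curvature is the argument behind Glaeser's inequality [6]. Inequality (1) below is the part of the Simulation Lemma [1] used in [12], and we use it for the same purpose. Mulzer [14] surveys other proofs of Chernoff–Hoeffding bounds.

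Marton [13] proves concentration by conditioning on the event in question. Impagliazzo et al. [9] and Hambardzumyan and Li [7] use entropy to bound how far such conditioning can move the means of independent bits. Our proof rests on the same principle, with a second derivative in place of entropy. Comparing reported estimates with conditional means given a record also appears in the work of Jung et al. [10] on adaptive data analysis. What we add is the combination of these ideas into one calculation for the censored backtest.

## 3. Problem Formulation

### 3.1 Mathematical Notation

Let $\mathcal A$ be a set of $n$ products and $\Theta$ a finite set of policy parameters. The total variation distance is $\|\mathbb Q_1,\mathbb Q_2\|_{\rm TV}:=\sup_E|\mathbb Q_1(E)-\mathbb Q_2(E)|$. A measurable $h$ with values in $[0,1]$ equals $\int_0^1\mathbf 1_{\{h>u\}}\,du$, so

$$
\bigl|\mathbb E^{\mathbb Q_1}[h]-\mathbb E^{\mathbb Q_2}[h]\bigr|\le\|\mathbb Q_1,\mathbb Q_2\|_{\rm TV}. \tag{1}
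$$

### 3.2 The Interactive Decision Process

**External processes:** Product $i$ has exogenous states $s^i_1,\dots,s^i_T$, each consisting of a demand, lead time, price and cost. Its *full history* $Z^i$ lists these states and indicates which were observed. Its *record* $Y^i$ contains the indicators, the observed states and any covariates. In the notation of [12], $Z^i=H^i_{T,M}$ and $Y^i=(H^i_{T,O},X^i_T)$. Write $Y:=(Y^i)_{i\in\mathcal A}$ for the whole record.

As in [12], the products, meaning the pairs $(Y^i,Z^i)$, are independent. Let $\mathbb P^i_M$ be the conditional law of $Z^i$ given $Y^i$. By independence, it is also the conditional law of $Z^i$ given $Y$ (see [11] for background on conditional laws).

**Control processes:** Under policy $\theta$, the orders for a product depend only on that product's data. Starting inventory and the inventory dynamics are known, so the reward $R^i_t(\theta)$ is a measurable function of $(Y^i,Z^i)$.

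**Reward function:** Rewards lie in $[R^{\min},R^{\max}]$ on both real and imputed histories. For a discount factor $\gamma\in[0,1]$, the *return* of product $i$ is

$$
G^i(\theta):=\sum_{t=0}^T\gamma^tR^i_t(\theta).
$$

The history at time $0$ is empty, so $R^i_0(\theta)$ is deterministic. Each return therefore lies in a fixed interval of length

$$
L:=T(R^{\max}-R^{\min}).
$$

(If a random reward is allowed at time $0$, then $T$ becomes $T+1$ in $L$, both here and in [12].)

### 3.3 Objective Function

The quantity to be estimated is the average expected return,

$$
J_T(\theta):=\frac1n\sum_{i\in\mathcal A}\mathbb E[G^i(\theta)].
$$

## 4. Learnability

### 4.1 Fully Observed Case

When nothing is censored, the backtest is $\frac1n\sum_iG^i(\theta)$. Its guarantee [12, Theorem 2] needs no separate proof. It is Theorem 1 below with $\epsilon_{\rm sup}=0$, taking each forecast to be the point mass at the observed history.

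### 4.2 Partially Observed Case

A *forecast* for product $i$ is a distribution $\hat{\mathbb P}^i_M$ for $Z^i$ that depends measurably on $Y$.

**Assumption 1 (Accurate Forecast).** Almost surely,

$$
\frac1n\sum_{i\in\mathcal A}\|\mathbb P^i_M,\hat{\mathbb P}^i_M\|_{\rm TV}\le\epsilon_{\rm sup}.
$$

The backtest holds the record fixed and averages each return over the forecast:

$$
\tilde J_T(\theta):=\frac1n\sum_{i\in\mathcal A}\mathbb E^{\hat{\mathbb P}^i_M}[G^i(\theta)].
$$

**Theorem 1** (Madeka et al. [12, Theorem 3]). *Suppose Assumption 1 holds and let $\delta\in(0,1)$. With probability greater than $1-\delta$, every $\theta\in\Theta$ satisfies*

$$
|J_T(\theta)-\tilde J_T(\theta)|\le T(R^{\max}-R^{\min})\left(\epsilon_{\rm sup}+\sqrt{\frac{\log(2|\Theta|/\delta)}{2n}}\right).
$$

**Proof.** Fix $\theta$, drop it from the notation, and let $r>0$ denote the square root above. The case $L=0$ is trivial, so after shifting and rescaling we may assume $G^i\in[0,1]$ and $L=1$. Set

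$$
S:=\sum_iG^i,\qquad B:=\{\tilde J_T>J_T+\epsilon_{\rm sup}+r\}.
$$

It suffices to show that $\mathbb P(B)<e^{-2nr^2}=\delta/(2|\Theta|)$. Replacing each $G^i$ by $1-G^i$ then handles underestimates, and summing over both directions and all $\theta$ gives the theorem.

Assume $\mathbb P(B)>0$. Let $\mathbb P_\lambda$ be the probability measure whose density with respect to $\mathbb P$ is proportional to $e^{\lambda S}$, and define

$$
\varphi(\lambda):=\log\mathbb P_\lambda(B)=\log\mathbb E[\mathbf 1_Be^{\lambda S}]-\log\mathbb E[e^{\lambda S}].
$$

Since $S$ is bounded, we may differentiate under the expectations:

$$
\varphi'(\lambda)=\mathbb E_\lambda[S\mid B]-\mathbb E_\lambda[S],\qquad
\varphi''(\lambda)=\operatorname{Var}_\lambda(S\mid B)-\operatorname{Var}_\lambda(S).
$$

*Slope.* By (1) and Assumption 1, $\mathbb E[S\mid Y]\ge n(\tilde J_T-\epsilon_{\rm sup})$, which exceeds $\mathbb E[S]+nr$ on $B$. Since $B$ is determined by $Y$, averaging over $B$ gives $\varphi'(0)>nr$.

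*Curvature.* Since $e^{\lambda S}=\prod_ie^{\lambda G^i}$, the returns remain independent under $\mathbb P_\lambda$. Each has variance at most $\mathbb E_\lambda[(G^i-\tfrac12)^2]\le\tfrac14$, so $\varphi''\ge-n/4$.

Probabilities are at most one, so Taylor's theorem gives

$$
0\ \ge\ \varphi(4r)\ >\ \varphi(0)+nr\cdot4r-\frac n8(4r)^2\ =\ \log\mathbb P(B)+2nr^2.\qquad\blacksquare
$$

The saving over [12] is in the concentration step. Their ideal estimators average to $\mathbb E[S\mid Y]/n$, and they bound its tails by importing Hoeffding's inequality. Here that quantity is only averaged over $B$, and the only estimate of fluctuations is the variance of an independent sum.

### 4.3 Dependent Censoring

Stockouts often have a shared cause, such as a warehouse outage. The ideal estimators can then be dependent even when demands are independent, so Hoeffding's inequality no longer applies to them. Our curvature bound involves only the true returns and is unaffected.

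**Theorem 2.** *Drop the independence of the pairs $(Y^i,Z^i)$, and assume only that the returns $(G^i(\theta))_{i\in\mathcal A}$ are independent for each $\theta$. If Assumption 1 holds with $\mathbb P^i_M$ defined as the conditional law of $Z^i$ given the whole record $Y$, then the conclusion of Theorem 1 holds.*

**Proof.** In the proof of Theorem 1, the slope bound needs only Assumption 1 for the conditional laws given $Y$. The curvature bound needs only bounded, independent returns. The proof therefore applies unchanged. $\blacksquare$

In particular, if the exogenous states are independent across products and each return depends only on its own product's states, the historical censoring mechanism may be arbitrary.

**Illustrative Example: A Shared Outage.** Conditioning on the whole record matters in Theorem 2. Take $T=\gamma=1$, unit prices, and independent demands $D^i$ uniform on $\{0,1\}$. The policy under test starts with one unit and orders nothing, so $G^i=D^i$ and $J_T=1/2$.

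In the historical data, a single independent fair coin decided whether every shelf held one unit or none. Demand was observed only when it was strictly below stock. Given only that its own demand was censored, a product has $D^i=1$ with probability $(1/2)/(3/4)=2/3$. A forecast that is exact given $Y^i$ therefore reports $\tilde J_T=2/3$ whenever the shelves were empty. Its error is $1/6$ with probability at least $1/2$, however large $n$ is.

## 5. Conclusion

With an accurate forecast, conditioning on a misleading backtest must shift the mean of the true total return. With independent returns, only a rare event can produce such a shift. These two facts are the slope and curvature of one function, and its Taylor expansion gives the theorem of Madeka et al. with the original constants.
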